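# Convergence of Squared-loss Mutual Information Estimation via Monotone Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suzuki and Sugiyama (2013) based a method of sufficient dimension reduction on a regularized estimator of squared-loss mutual information. Their main theorem states that, under a bracketing entropy condition, the error of this estimator is $\mathcal O_p(\max(\lambda_n,n^{-1/2}))$, where $\lambda_n$ is the regularization parameter. In this paper, we give a short and self-contained proof under the same assumptions. Only a lower bound on the empirical contrast has to hold uniformly over the model, so we approximate the loss from below by an increasing chain of bracket endpoints. The increments are non-negative, and their lower tails are therefore controlled by second moments alone. This removes adaptive truncation, peeling over the estimation error, and the final case analysis. No result of empirical process theory is assumed.

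**Keywords:** mutual information, density ratio, convergence rate, bracketing entropy, chaining.

## 1 Introduction

*Squared-loss mutual information* (SMI) measures the dependence between two random variables. Suzuki and Sugiyama (2013) estimated it by regularized least-squares fitting of a density ratio, and maximized the estimate over projections to perform *sufficient dimension reduction*. Their main theoretical result is the non-parametric convergence rate in their Theorem 2, which is the subject of this paper. Their parametric analysis is a separate Taylor-expansion argument and is not treated here.

The original proof relies on a uniform tail bound for *U-processes*. This bound is obtained by reworking the proofs of Birgé and Massart (1993) or van de Geer (2000, Theorem 5.11) with a Bernstein inequality for U-statistics. It is localized by *peeling* and applied to three processes, and the resulting inequality is solved by a case analysis. Closely related arguments appear for other divergence estimators (Nguyen et al., 2010; Yamada et al., 2011).

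Another possible route is through *localized complexities* (Koltchinskii, 2006; Clémençon et al., 2008; see van der Laan, 2026, for a recent account). It combines a local maximal inequality, concentration of suprema, and a fixed-point argument. However, under a bracketing assumption, both routes need a bracketing maximal inequality, and this contains most of the difficulty. The increments of a bracketing chain are small in $L_2$ but not in the supremum norm, whereas Bernstein's inequality involves both norms. The standard remedy is *adaptive truncation*, which stops the chain at a level depending on the sample point (Bass, 1985; Ossiander, 1987; Pollard, 2002).

**Table 1:** Ingredients of the existing routes and of the present proof.

| Route | Tail bound | Adaptive truncation | Localization around the truth |
|---|---|---|---|
| Original proof | Bernstein | Inside the maximal inequality | Peeling and case analysis |
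| Localized complexities | Bernstein and concentration of suprema | Inside the maximal inequality | Fixed point |
| This paper | $e^{-x}\le 1-x+x^2$ for $x\ge-1$ | **Not needed** | **Given by the first term of the chain** |

The goal of this paper is to prove the theorem without this machinery (see Table 1). We chain along running maxima of the lower endpoints of brackets, which we call *monotone chaining*. Every increment is then non-negative. Large values of a non-negative variable cannot make its sample mean too small, so the increments need no truncation.

The individual ingredients are known. Sub-Gaussian lower tails of non-negative variables are classical (see Maurer, 2003), and the reduction of a U-statistic to independent pairs is due to Hoeffding (1963). Nested brackets are standard (van der Vaart & Wellner, 1996; see also Kämper et al., 2026), and Aistleitner (2011) combined increasing chains of boxes with Bernstein's inequality. One-sided bracketing bounds for likelihood ratios appear in Wong and Shen (1995), and localization by a quadratic offset appears in Liang et al. (2015). Our contribution is to use the sign of the increments in place of adaptive truncation, a step we have not found in earlier work, and to derive the theorem from it.

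## 2 Convergence Analysis via Monotone Chaining

In this section, we first recall the estimator. Then we state a lower-tail bound for one U-statistic and its uniform version. Finally, we state the convergence theorem.

### 2.1 SMI Estimation

Let $w_i=(y_i,z_i)$, $i=1,\dots,n$, be i.i.d. samples with law $P$, where $n\ge2$. In dimension reduction, $z_i$ is a fixed projection of the input. Let $Q$ be the product of the two marginals of $P$, and let $g^*=\mathrm dP/\mathrm dQ$ be the density ratio. We write $Pg$ and $Qg$ for expectations and $\|\cdot\|_Q$ for the $L_2(Q)$-norm. Define

$$
J(g):=\frac12Qg^2-Pg,\qquad
J_n(g):=\frac1{2n^2}\sum_{i,j=1}^n g(y_i,z_j)^2-\frac1n\sum_{i=1}^n g(y_i,z_i).
$$

Since $Pg=Q(g^*g)$, we have

$$
J(g)-J(g^*)=\frac12\|g-g^*\|_Q^2,\qquad
\mathrm{SMI}:=\frac12\|g^*-1\|_Q^2=-J(g^*)-\frac12. \tag{1}
$$

Let $\mathcal G$ be a set of measurable functions, let $R:\mathcal G\to[0,\infty)$ be a regularization functional, and let $\lambda_n>0$. The estimator is

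$$
\widehat g\in\mathop{\mathrm{argmin}}_{g\in\mathcal G}\Big[J_n(g)+\frac{\lambda_n}2R(g)^2\Big],\qquad
\widehat{\mathrm{SMI}}:=-J_n(\widehat g)-\frac12. \tag{2}
$$

As in the original paper, a minimizer is assumed to exist.

### 2.2 Lower Tail of a U-Statistic

By a *kernel* we mean a measurable function $f(w,w')$ of two samples, not necessarily symmetric. Let $U:=P\otimes P$, let $\|\cdot\|_U$ be the $L_2(U)$-norm, and put

$$
U_nf:=\frac1{n(n-1)}\sum_{i\ne j}f(w_i,w_j).
$$

The following lemma is the only tail bound that we use.

**Lemma 1.** *For every bounded kernel $f\ge-1$ and every $t>0$,*

$$
\Pr\big\{(U-U_n)f>Uf^2+t\big\}\le e^{-nt/3}.
$$

The proof is in Appendix A. No upper bound on $f$ enters the inequality. In particular, it applies to arbitrarily large multiples of a non-negative kernel.

### 2.3 Monotone Chaining

**Definition 1.** *An $\epsilon$-bracket in $L_2(\mu)$ is a set $[l,u]=\{f\mid l\le f\le u\text{ pointwise}\}$, where $l$ and $u$ are measurable and $\|u-l\|_{L_2(\mu)}<\epsilon$. If $N$ is the least number of such brackets covering $\mathcal F$, the bracketing entropy is $\mathcal H_{[]}(\mathcal F,\epsilon,L_2(\mu)):=\log N$.*

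Fix $0<\gamma<2$ and $K>0$. Throughout the paper,

$$
\delta:=n^{-1/(2+\gamma)},\qquad\text{so that}\qquad \delta^{-\gamma}=n\delta^2=n^{\gamma/(2+\gamma)}\ge1.
$$

Lemma 1 then has the following uniform version.

**Lemma 2.** *Let $\mathcal F$ be a class of kernels with values in $[-1,1]$ such that $\mathcal H_{[]}(\mathcal F,\epsilon,L_2(U))\le K\epsilon^{-\gamma}$ for $0<\epsilon\le1$. Then, with probability at least $1-2e^{-n\delta^2}$,*

$$
(U-U_n)f\le 2Uf^2+C\delta^2\qquad\text{for all }f\in\mathcal F,
$$

*where $C$ depends only on $K$ and $\gamma$.*

The proof is in Appendix B. The term $2Uf^2$ comes from the first element of the chain. For a suitably scaled excess loss it is absorbed by the mean $Uf$, so no further localization around $g^*$ is required.

### 2.4 Non-Parametric Convergence Rate

Let $\mathcal G_M:=\{g\in\mathcal G\mid R(g)\le M\}$. The assumptions of Suzuki and Sugiyama (2013, Section 2.3.2) are that $g^*\in\mathcal G$, that

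$$
\sup_{y,z}g(y,z)\le R(g)\qquad\text{for all }g\in\mathcal G, \tag{3}
$$

and that

$$
\mathcal H_{[]}(\mathcal G_M,\epsilon,L_2(Q))\le K(M/\epsilon)^\gamma\qquad\text{for all }0<\epsilon\le M. \tag{4}
$$

Eq.(4) is their condition $O((M/\epsilon)^\gamma)$ with the constant written out. If it is given only for small $\epsilon/M$, monotonicity in $\epsilon$ extends it to the stated range with a larger $K$.

Put $r:=R(g^*)$. Their remaining assumption, that $g^*$ is bounded, follows from Eq.(3), which gives $0\le g^*\le r$. Since $Qg^*=1$, we also have $r\ge1$. We write $g_+:=\max(g,0)$.

**Theorem 1.** *Suppose that $g^*\in\mathcal G$ and that Eqs.(3) and (4) hold. Let $\lambda_n\to0$ and $\lambda_n^{-1}=o(n^{2/(2+\gamma)})$. Then*

$$
\widehat{\mathrm{SMI}}-\mathrm{SMI}=\mathcal O_p\big(\max(\lambda_n,n^{-1/2})\big). \tag{5}
$$

*Moreover, for all sufficiently large $n$, with probability at least $1-2n\exp(-n^{\gamma/(2+\gamma)})$,*

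$$
\|\widehat g_+-g^*\|_Q^2+\lambda_nR(\widehat g)^2\le3\lambda_nr^2
\qquad\text{and}\qquad
|J_n(\widehat g)-J_n(g^*)|\le\lambda_nr^2. \tag{6}
$$

The proof is in Appendix C. Eq.(5) is Theorem 2 of Suzuki and Sugiyama (2013), for the full range of $\gamma$ and $\lambda_n$. The explicit bounds (6) are obtained along the way. The model need not be convex, $R$ need not be a norm, and Eq.(3) is used only in the one-sided form in which it was originally stated.

## 3 Conclusions

In this paper, we proved the non-parametric convergence rate of the SMI estimator from one elementary exponential inequality. The definition of the estimator bounds its empirical contrast from above, and an increasing chain of brackets bounds it from below. Comparing the two bounds controls the regularization term and the estimation error at the same time.

## A Proof of Lemma 1

We use the averaging argument of Hoeffding (1963). Let $m:=\lfloor n/2\rfloor\ge n/3$. For a permutation $\pi$ of $\{1,\dots,n\}$, the sum $\sum_{i=1}^m f(w_{\pi(2i-1)},w_{\pi(2i)})$ has i.i.d. terms, and its average over all $\pi$ is $mU_nf$. Jensen's inequality and the bound $e^{-x}\le1-x+x^2$ for $x\ge-1$ give

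$$
\mathrm E\,e^{-mU_nf}\le(Ue^{-f})^m\le(1-Uf+Uf^2)^m\le e^{-m(Uf-Uf^2)}.
$$

By Markov's inequality, $\Pr\{Uf-Uf^2-U_nf>t\}\le e^{-mt}\le e^{-nt/3}$. ■

## B Proof of Lemma 2

For each $k\ge0$, fix a cover of $\mathcal F$ by at most $\exp(K2^{k\gamma}n\delta^2)$ brackets of size $2^{-k}\delta$. Given $f\in\mathcal F$, choose a bracket containing $f$ at each level. Let $l_k$ be the pointwise maximum of $-1$ and the lower endpoints chosen at levels $0,\dots,k$. Then

$$
-1\le l_0\le l_1\le\dots\le f,\qquad \|f-l_k\|_U\le2^{-k}\delta.
$$

Put $d_0:=l_0$ and $d_k:=l_k-l_{k-1}$ for $k\ge1$. Since $0\le d_k\le f-l_{k-1}$ for $k\ge1$, we have

$$
Ud_0^2\le2Uf^2+2\delta^2,\qquad Ud_k^2\le4^{1-k}\delta^2\quad(k\ge1). \tag{7}
$$

The kernel $d_k$ is determined by the brackets chosen at levels $0,\dots,k$. As $f$ varies, there are therefore at most $\exp(Kc_kn\delta^2)$ possibilities for $d_k$, where $c_k:=(k+1)2^{k\gamma}$.

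Fix $s$ with $2^\gamma<s<4$, for example $s=2^{1+\gamma/2}$. We have $s^kd_k\ge-1$ for every $k$, because $d_0\ge-1$ and the other $d_k$ are non-negative. Apply Lemma 1 to every possible $s^kd_k$ with $t=3(K+1)c_k\delta^2$. Outside an event of probability at most

$$
\sum_{k\ge0}e^{Kc_kn\delta^2}e^{-(K+1)c_kn\delta^2}\le\sum_{k\ge0}e^{-(k+1)n\delta^2}\le2e^{-n\delta^2},
$$

we obtain, for all $f$ and $k$,

$$
(U-U_n)d_k\le s^kUd_k^2+3(K+1)c_ks^{-k}\delta^2. \tag{8}
$$

This event involves only countably many kernels, so it is measurable.

The remainder $f-l_k$ is also non-negative, and hence

$$
(U-U_n)(f-l_k)\le U(f-l_k)\le2^{-k}\delta\longrightarrow0\qquad(k\to\infty).
$$

Write $f=d_0+\dots+d_k+(f-l_k)$, sum Eq.(8) using Eq.(7), and let $k\to\infty$. This yields

$$
(U-U_n)f\le2Uf^2+\delta^2\sum_{k\ge0}\Big[4\Big(\frac s4\Big)^k+3(K+1)(k+1)\Big(\frac{2^\gamma}s\Big)^k\Big].
$$

The series converges by the choice of $s$, and we take its sum as $C$. ■

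## C Proof of Theorem 1

**Step 1: A lower bound on one ball.** Fix $M\ge r$. For functions $a,b$ with values in $[0,M]$, define the kernel

$$
L_{a,b}\big((y,z),(y',z')\big):=\frac12a(y,z')^2-b(y,z).
$$

It is increasing in $a$, decreasing in $b$, and bounded by $M^2$ in absolute value. Under $U$, the pair $(y,z')$ has law $Q$, and $(y,z)$ has law $P\le rQ\le M^2Q$. Hence

$$
\|L_{a,b}-L_{a',b'}\|_U\le M\big(\|a-a'\|_Q+\|b-b'\|_Q\big). \tag{9}
$$

Also, $J_n(a)$ is the average of $L_{a,a}(w_i,w_j)$ over all $n^2$ pairs, of which a fraction $1/n$ are diagonal. Thus

$$
UL_{a,a}=J(a),\qquad |U_nL_{a,a}-J_n(a)|\le2M^2/n. \tag{10}
$$

For $g\in\mathcal G_M$, Eq.(3) gives $0\le g_+\le M$. We apply Lemma 2 to the kernels

$$
f_g:=\frac{L_{g_+,g_+}-L_{g^*,g^*}}{32M^2},\qquad g\in\mathcal G_M,
$$

which take values in $[-1,1]$.

To check the entropy condition, let $0<\epsilon\le1$ and cover $\mathcal G_M$ by at most $\exp(K\epsilon^{-\gamma})$ brackets of size $M\epsilon$. Clipping their endpoints to $[0,M]$ gives brackets $[l,u]$ of no larger size that cover the functions $g_+$. If $l\le g_+\le u$, then $L_{l,u}\le L_{g_+,g_+}\le L_{u,l}$, and $\|L_{u,l}-L_{l,u}\|_U\le2M^2\epsilon$ by Eq.(9). Subtracting $L_{g^*,g^*}$ and dividing by $32M^2$ gives the required $\epsilon$-brackets.

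By Eqs.(1), (9), and (10),

$$
Uf_g=\frac{\|g_+-g^*\|_Q^2}{64M^2},\qquad
Uf_g^2\le\frac{\|g_+-g^*\|_Q^2}{256M^2}=\frac14Uf_g.
$$

Lemma 2 therefore gives $U_nf_g\ge\frac12Uf_g-C\delta^2$ for all $g\in\mathcal G_M$, with probability at least $1-2e^{-n\delta^2}$. Moreover, $J_n(g)\ge J_n(g_+)$, since $g^2\ge g_+^2$ and $g\le g_+$. Multiplying by $32M^2$ and using Eq.(10) with $1/n\le\delta^2$, we obtain

$$
J_n(g)-J_n(g^*)\ge\frac14\|g_+-g^*\|_Q^2-C'M^2\delta^2\qquad\text{for all }g\in\mathcal G_M, \tag{11}
$$

where $C':=32C+4$. By a union bound, Eq.(11) holds for all integers $M\in[r,n]$ on an event $\Omega_n$ of probability at least $1-2ne^{-n\delta^2}$, which tends to one.

**Step 2: Comparison of $\widehat g$ with $g^*$.** Put $\Delta:=J_n(\widehat g)-J_n(g^*)$ and $\widehat R:=R(\widehat g)$. The definition (2) gives

$$
\Delta\le\frac{\lambda_n}2(r^2-\widehat R^2). \tag{12}
$$

On the other hand, Eq.(3) gives $\Delta\ge-\widehat R-r^2/2$. Once $\lambda_n\le1$, these two inequalities imply $\lambda_n\widehat R^2\le2\widehat R+2r^2$, and so $\widehat R\le4r^2/\lambda_n=o(n)$ for every sample.

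For large $n$, the integer $M:=\lceil\max(\widehat R,r)\rceil$ thus lies in $[r,n]$, and it satisfies $M^2\le4(\widehat R^2+r^2)$. Also $16C'\delta^2\le\lambda_n$ for large $n$, because $\delta^2=o(\lambda_n)$. On $\Omega_n$, Eq.(11) then yields

$$
\Delta\ge\frac14\|\widehat g_+-g^*\|_Q^2-\frac{\lambda_n}4(\widehat R^2+r^2). \tag{13}
$$

Comparing Eqs.(12) and (13) gives the first bound in Eq.(6), and in particular $\widehat R^2\le3r^2$. The same two inequalities now give $-\lambda_nr^2\le\Delta\le\lambda_nr^2/2$, which proves the second bound.

**Step 3: The fixed function $g^*$.** Apply Lemma 1 to the two kernels $\pm L_{g^*,g^*}/(r^2\sqrt n)$ with $t=x/n$, and use Eq.(10) with $M=r$. For every $x>0$, with probability at least $1-2e^{-x/3}$,

$$
|J_n(g^*)-J(g^*)|\le\frac{r^2(1+x)}{\sqrt n}+\frac{2r^2}n.
$$

Together with Eqs.(1), (2), and (6), this gives

$$
\widehat{\mathrm{SMI}}-\mathrm{SMI}=-\Delta-\big(J_n(g^*)-J(g^*)\big)=\mathcal O_p(\lambda_n)+\mathcal O_p(n^{-1/2}),
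$$

which is Eq.(5). ■
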